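# Lyapunov Exponents of Sparse Random Matrix Products: A High-Dimensional Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze products of independent $n\times n$ matrices with $K$ real or complex random entries per row, placed at random. In 1990, Cook and Derrida predicted that the top Lyapunov exponent has an explicit large-$n$ limit with three phases. We prove their formula and study the speed of convergence. In two phases the error is polynomially small. In the third it is asymptotic to an explicit multiple of $1/\log^2 n$, as the cutoff theory of Brunet and Derrida suggests, and the constant is unaffected by cancellations between entries. The proofs adapt the analysis of subspace tracking with missing data by Wang, Eldar and Lu: we follow a few averages of the iterate and control their fluctuations by propagating an incoherence bound.

## I. Introduction

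Products of sparse random matrices arise when a linear iteration sees only a few entries per row at each step. Examples include gossip algorithms for eigenvectors [1], the population dynamics algorithm of statistical physics [2], [3], and directed polymers in random media [4]. In each case a basic quantity is the growth rate of the product, its top Lyapunov exponent.

This paper concerns the model of Cook and Derrida [4], in which every row has $K$ independent entries at random positions. They obtained a formula for the large-$n$ exponent by replacing the paths that contribute to the product with a tree. The tree problem was later solved rigorously [5]. However, the replacement is valid for only $O(\log n)$ steps, whereas the exponent is defined by sending time to infinity at fixed $n$. On that scale paths merge repeatedly, and signed or complex weights can cancel. To our knowledge, neither the formula nor its finite-size correction has been proved for the matrices themselves.

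Our starting point is the work of Wang, Eldar and Lu [6] on subspace estimation from incomplete observations. They reduce a randomly subsampled iteration to deterministic dynamics for a few averages, over a finite horizon, by showing that the iterates stay incoherent. We carry this method to the case of $K$ entries per row and to an infinite horizon, with three results.

1. *The limiting exponent.* Theorem 1 proves the Cook–Derrida formula in all three phases and on their boundaries. The modulus and phase of an entry may be dependent.

2. *Fast convergence under incoherence.* Theorem 2 gives an error $O(n^{-c})$ in the two phases where a suitable moment of the iterate remains controlled.

3. *The exact correction in the frozen phase.* Theorem 3 identifies the error in the remaining phase, including its constant.

Section II describes the model. Section III states the results and discusses earlier work, and Section IV gives consequences. Section V explains the correction informally. Complete proofs are in the Supplementary Materials.

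*Notation:* For $x\in\mathbb C^n$ we use the normalized quantities $\bar x=\frac1n\sum_i x_i$ and $\|x\|_p^p=\frac1n\sum_i|x_i|^p$. The all-ones vector is $\mathbf 1$, and $\|M\|$ is the spectral norm of a matrix. We write $\mathbb E[Y;\mathcal B]$ for $\mathbb E[Y1_{\mathcal B}]$, and $\mathbb E_t$ for expectation given the first $t$ steps.

## II. Problem Formulation and Overview of Algorithms

### A. Matrix Model

Fix an integer $K\ge2$ and a complex random variable $a$. Let the weights $a_{t,i,k}$ be copies of $a$ and the positions $j(t,i,k)$ be uniform on $\{1,\dots,n\}$, all independent. Define $M_t$ by

$$(M_tx)_i=\sum_{k=1}^K a_{t,i,k}\,x_{j(t,i,k)}. \tag{1}$$

Entries that fall on the same position are thus added. We put $\Pi_t=M_t\cdots M_1$ and $x_t=\Pi_t\mathbf 1$, and set

$$m=K\,\mathbb Ea,\qquad \sigma^2=K\,\mathbb E|a|^2 .$$

### B. The Power Method with Missing Entries

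Suppose that at each step we observe $K$ random entries per row of $\lambda ss^\top$, where $s\in\{\pm1\}^n$, each with fresh standard normal noise. We multiply the current estimate of $s$ by the zero-filled matrix. After conjugation by $\operatorname{diag}(s)$, this is (1) with $a\sim\mathcal N(\lambda,1)$. Since $\mathbb EM_t=m\mathbf 1\mathbf 1^\top/n$, the growth factor of the iterates is the natural estimate of $|m|$.

### C. Population Dynamics

Given $x_t$, the entries of $x_{t+1}$ are independent copies of $\sum_k a_kX_k$, where the $X_k$ are drawn from the entries of $x_t$. Thus (1) is also the population dynamics algorithm, with pool size $n$, for this distributional recursion.

## III. Main Results: The Limit and Its Corrections

### A. Performance Metric: The Lyapunov Exponent

By subadditivity and the Furstenberg–Kesten theorem [7],

$$\gamma_n=\inf_{t\ge1}\frac1t\,\mathbb E\log\|\Pi_t\|=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|\Pi_t\|$$

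is also the almost sure limit of $t^{-1}\log\|\Pi_t\|$. Our formulas involve

$$\Lambda(p)=\log\big(K\,\mathbb E|a|^p\big),\qquad G(p)=\Lambda(p)/p .$$

The function $p\Lambda'(p)-\Lambda(p)$ is nondecreasing and starts at $-\log K$. Let $\beta$ be its zero, with $\beta=\infty$ if there is none. Then $G$ decreases on $(0,\beta)$ and increases afterwards. We write $b=\min(\beta,2)$.

### B. Closing the Dynamics: Main Ideas

Direct computation gives

$$\mathbb E_t\bar x_{t+1}=m\bar x_t,\qquad \mathbb E_t\|x_{t+1}\|_2^2=\sigma^2\|x_t\|_2^2+\big(1-\tfrac1K\big)|m|^2|\bar x_t|^2. \tag{2}$$

Suppose for the moment that fluctuations can be ignored and $m\ne0$. The inverse squared cosine $P_t=\|x_t\|_2^2/|\bar x_t|^2$ then obeys

$$P_{t+1}=\frac{\sigma^2}{|m|^2}P_t+1-\frac1K .$$

This is the counterpart of the linear equation for Oja's method in [6, Sec. IV-B]. It has a transition at $|m|=\sigma$ and suggests the exponent $\log\max(\sigma,|m|)$.

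In [6], the closure is justified by propagating a fourth-moment bound. Here any moment of order $p>2$ with $G(p)<G(2)$ can serve, and one exists exactly when $\beta>2$. When the mean dominates, a moment of order $p\in(1,2]$ suffices. In the remaining case we track the average of a bounded test function instead.

These arguments cover horizons much longer than $\log n$. Lemma 1 shows that such horizons already determine $\gamma_n$.

### C. The Three Phases

We make two assumptions.

- **(A.1)** $\mathbb E|a|^p<\infty$ for every $p>0$.
- **(A.2)** For some $\theta>0$, $C_0:=\sup_{z\in\mathbb C}\mathbb E|a+z|^{-\theta}<\infty$.

Assumption (A.2) holds for every law with a bounded density on $\mathbb R$ or $\mathbb C$. It cannot simply be dropped: if $K=2$ and $a$ is a random sign, then $M_t=0$ with positive probability, so $\gamma_n=-\infty$.

**Theorem 1 (Cook–Derrida formula).** *Under (A.1)–(A.2), $\gamma_n$ converges to*

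$$\gamma_\infty=\begin{cases}G(\beta),&\beta\le1,\\ \max\{G(b),\ \log|m|\},&\beta>1.\end{cases}$$

We distinguish the following regions.

| Phase | Condition | $\gamma_\infty$ |
|---|---|---|
| I (mean) | $\beta>1$ and $\log\lvert m\rvert>G(b)$ | $\log\lvert m\rvert$ |
| II (frozen) | $\beta<1$; or $1<\beta<2$ and $\log\lvert m\rvert<G(\beta)$ | $G(\beta)$ |
| III (variance) | $\beta>2$ and $\lvert m\rvert\le\sigma$ | $\log\sigma$ |

**Theorem 2 (Phases I and III).** *Under (A.1)–(A.2), in phases I and III there is $c>0$ such that $\gamma_n=\gamma_\infty+O(n^{-c})$.*

**Theorem 3 (Phase II).** *Under (A.1)–(A.2), in phase II,*

$$\gamma_n=G(\beta)-\frac{\pi^2\beta\,\Lambda''(\beta)+o(1)}{2\log^2 n}. \tag{3}$$

### D. Related Work

The formula in Theorem 1 is due to Cook and Derrida [4], who built on the theory of polymers on trees [8]. Derrida, Evans and Speer [5] proved its tree analogue for independent moduli and phases. The use of moments of order $p\in(1,2]$ appears there and in Biggins's work on complex martingales [9]. Tree results correspond to taking $n\to\infty$ before $t\to\infty$, and the Lyapunov exponent requires the opposite order.

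Brunet and Derrida [10] predicted corrections of the form (3) for noisy fronts and tested them on a max-plus relative of (1). Their prediction has been proved for branching random walks with selection [11] and for the noisy KPP equation [12]. Both systems are monotone, a property that (1) lacks for signed or complex weights. Comets, Moreno and Ramírez [13] studied dense positive matrices and solved a model with stable entries.

On the algorithmic side, [1] gives error bounds for sparsified power iterations when the sampling noise is small. Convergence of population dynamics for a fixed number of steps, or under contraction, is established in [14].

We borrow two further devices. Exponentials modulated by a sine come from the study of fronts [10], [12], [15]. Linearizing a transform along a tilted random walk goes back to Durrett and Liggett [16]. The additional ingredients here are the finite-horizon reduction and the control of cancellations in both bounds of Theorem 3.

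One limitation should be noted. The table omits some boundary cases, including $\beta=1$. Theorem 1 covers them, but we do not determine their convergence rates.

## IV. Implications of the High-Dimensional Analysis

### A. Algorithmic Insights

*1. Consistency below the second-moment threshold.* Equation (2) suggests that the power method needs $|m|>\sigma$. When $1<\beta<2$, its growth factor $e^{\gamma_n}$ still converges to $|m|$ throughout the range $e^{G(\beta)}<|m|\le\sigma$.

*2. The bias of population dynamics.* In phase II, a large pool underestimates the limiting growth rate however long it is run. Dividing this bias by four requires roughly squaring the pool size.

*3. Insensitivity to signs.* The right side of (3) depends only on the law of $|a|$. Within phase II, changing the signs or phases of the entries moves $\gamma_n$ by $o(1/\log^2n)$.

### B. Explicit Phase Transitions

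**Example 1.** Let $a=\pm e^{sg}$, where $s>0$, $g$ is standard normal, and the sign is independent with mean $\rho$. Then $\beta=\sqrt{2\log K}/s$. The limits in phases I, II and III are, respectively,

$$\log(K|\rho|)+\tfrac12s^2,\qquad s\sqrt{2\log K},\qquad \tfrac12\log K+s^2 .$$

In phase II, $\gamma_n/\gamma_\infty=1-(\pi^2+o(1))/(2\log^2n)$.

**Example 2.** For standard normal $a$, we have $2\Lambda'(2)-\Lambda(2)=\mathbb E[a^2\log a^2]-\log K\approx0.730-\log K$. For $K\ge3$, the exponent therefore converges to $\frac12\log K$ at a polynomial rate. For $K=2$ one finds $1<\beta<2$, so the limit is strictly smaller than $\frac12\log2$ and (3) applies.

## V. Derivation of the Correction and Proof Sketches

### A. Informal Derivation

Consider the fraction of entries with modulus above $e^y$. Where this fraction is small, a large sum in (1) usually has one large term, so the tail evolves linearly. In a frame moving at speed $G(\beta)$, and after removing a factor $e^{-\beta y}$, the evolution is that of a centered random walk with variance $\Lambda''(\beta)$.

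This description holds while the tail lies between $1/n$ and $1$, that is, on an interval of length $\ell=\beta^{-1}\log n$. A walk confined to this interval loses mass at rate $\pi^2\Lambda''(\beta)/(2\ell^2)$. Slowing the frame by $\delta$ creates mass at rate $\beta\delta$. Equating the two rates gives (3).

### B. Main Steps of the Proofs

The difficulty lies in the bulk of the distribution, where terms of comparable size interfere. For the lower bound we use a test function that is quadratic near zero, so that the cross terms have nonnegative expectation. For the upper bound we control the bulk through its characteristic function. The inequality $|1-\chi^K|\le K|1-\chi|$, valid for $|\chi|\le1$, then replaces monotonicity.

## VI. Conclusion

We have proved the Cook–Derrida formula for sparse random matrix products. The limit is approached at a polynomial rate in the mean and variance phases. In the frozen phase it is approached from below, with the Brunet–Derrida correction, even when the entries can cancel.

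## References

[1] S. B. Korada, A. Montanari and S. Oh, "Gossip PCA," *Proc. ACM SIGMETRICS*, 2011.

[2] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, "A selfconsistent theory of localization," *J. Phys. C*, vol. 6, 1973.

[3] M. Mézard and G. Parisi, "The Bethe lattice spin glass revisited," *Eur. Phys. J. B*, vol. 20, 2001.

[4] J. Cook and B. Derrida, "Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights," *J. Stat. Phys.*, vol. 61, 1990.

[5] B. Derrida, M. R. Evans and E. R. Speer, "Mean field theory of directed polymers with random complex weights," *Commun. Math. Phys.*, vol. 156, 1993.

[6] C. Wang, Y. C. Eldar and Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," arXiv:1805.06834, 2018.

[7] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

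[8] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *J. Stat. Phys.*, vol. 51, 1988.

[9] J. D. Biggins, "Uniform convergence of martingales in the branching random walk," *Ann. Probab.*, vol. 20, 1992.

[10] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, 1997.

[11] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, 2010.

[12] C. Mueller, L. Mytnik and J. Quastel, "Effect of noise on front propagation in reaction-diffusion equations of KPP type," *Invent. Math.*, vol. 184, 2011.

[13] F. Comets, G. Moreno and A. F. Ramírez, "Random polymers on the complete graph," *Bernoulli*, vol. 25, 2019.

[14] M. Olvera-Cravioto, "Convergence of the population dynamics algorithm in the Wasserstein metric," *Electron. J. Probab.*, vol. 24, 2019.

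[15] J. Berestycki, N. Berestycki and J. Schweinsberg, "The genealogy of branching Brownian motion with absorption," *Ann. Probab.*, vol. 41, 2013.

[16] R. Durrett and T. M. Liggett, "Fixed points of the smoothing transformation," *Z. Wahrsch. Verw. Gebiete*, vol. 64, 1983.

[17] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

---

# Supplementary Materials

## S-I. Outline and Useful Inequalities

Section S-II reduces the problem to a finite horizon. Sections S-III and S-IV give the moment bounds and treat phases I and III. Sections S-V and S-VI prove the two halves of (3), and Section S-VII assembles the theorems.

Throughout, $n$ is sufficiently large. Constants $c,C>0$ may depend on $K$, the law of $a$ and parameters that have been fixed, but not on $n$ or $t$.

The von Bahr–Esseen inequality [17] states that independent centered variables satisfy

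$$\mathbb E\Big|\sum_iY_i\Big|^p\le2\sum_i\mathbb E|Y_i|^p,\qquad 1\le p\le2. \tag{S-1}$$

The complex case follows from the real one by applying it to $\operatorname{Re}(e^{\mathrm i\phi}Y_i)$ and averaging over $\phi$.

For $Y>0$ and any event $\mathcal B$, Jensen's inequality gives

$$\mathbb E[\log Y;\mathcal B]\le\mathbb P(\mathcal B)\log\mathbb EY+1. \tag{S-2}$$

Finally, (A.2) implies that for all $w\ne0$ and $z$ in $\mathbb C$,

$$\mathbb E|wa+z|^{-\theta}\le C_0|w|^{-\theta},\qquad \mathbb E\log|wa+z|\ge\log|w|-C. \tag{S-3}$$

## S-II. From a Finite to an Infinite Horizon

**Lemma 1.** *Fix $\kappa\in(0,\frac12]$, let $g$ range over a fixed bounded interval, and let $t\ge2$.*

*(a) If $\max_i|x_{t,i}|\le e^{gt}$ with probability at least $1-\varepsilon$, then*
$$\gamma_n\le g+C\big(\varepsilon+t^{-1}\log n\big).$$

*(b) If at least $n^\kappa$ entries of $x_t$ have modulus at least $e^{gt}$ with probability at least $1-\varepsilon$, then*
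$$\gamma_n\ge g-C\big(\varepsilon+n^{-\kappa/2}+t^{-1}\log n\big).$$

*Proof.* (a) Write $x_t=\Pi'M_1\mathbf 1$, and let $\Pi'_{ij}$ be an entry of $\Pi'$ of largest modulus. Then $|\Pi'_{ij}|\ge\|\Pi'\|/n$. Also $x_{t,i}=\Pi'_{ij}a_{1,j,1}+z$, where $z$ does not involve $a_{1,j,1}$. By (S-3),

$$\mathbb E\log\max_i|x_{t,i}|\ge(t-1)\gamma_n-\log n-C.$$

On the other hand, $\mathbb E\max_i|x_{t,i}|\le ne^{t\Lambda(1)}$. Applying (S-2) on the exceptional event bounds the left side by $gt+C(\varepsilon t+\log n)$. This proves (a).

(b) Call $(t,j)$ an ancestor of $(t+s,i)$ if a chain of sampled positions leads from the latter to the former. Condition on $x_t$ and on all later positions. Applying (S-3) along the chain bounds the conditional mean of $|x_{t+s,i}|^{-\theta}$ by

$$C_0^s\,|x_{t,j}|^{-\theta}. \tag{S-4}$$

In particular $\mathbb E|x_{t,1}|^{-\theta}\le C_0^t$, and $f(t)=\mathbb E\log|x_{t,1}|$ is finite.

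Next write $x_{s+T+1}=\Pi'M_{s+1}x_s$, where $\Pi'$ is an independent copy of $\Pi_T$. Choose $j$ to maximize $|\Pi'_{1j}|$, so that $|\Pi'_{1j}|\ge|(\Pi'\mathbf 1)_1|/n$. In $x_{s+T+1,1}$, the coefficient of $a_{s+1,j,1}$ is $\Pi'_{1j}$ times a uniformly chosen entry of $x_s$. Hence (S-3) gives

$$f(s+T+1)\ge f(s)+f(T)-\log n-C.$$

Iterating this and using $|x_{t,1}|\le\sqrt n\,\|\Pi_t\|$, we obtain

$$\gamma_n\ge\frac{f(T)-\log n-C}{T+1}\qquad\text{for every }T. \tag{S-5}$$

It remains to pass from many large entries to the first entry. Let $\rho_s$ be the fraction of sites at time $t+s$ having an ancestor $(t,j)$ with $|x_{t,j}|\ge e^{gt}$. Given the past, $n\rho_{s+1}$ is binomial with parameters $n$ and $1-(1-\rho_s)^K$.

Set $q_0=n^{\kappa-1}$ and $q_{s+1}=q_s+q_s(1-q_s)/2$. This sequence first exceeds $1-n^{\kappa-1}$ at some $s_*\le C\log n$. The success probability $1-(1-q)^K$ is increasing in $q$ and is at least $q+q(1-q)$. The corresponding Bernoulli variance is at most $Kq(1-q)$. For $s<s_*$, Chebyshev's inequality therefore gives

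$$\mathbb P(\rho_{s+1}<q_{s+1}\mid\rho_s\ge q_s)\le\frac{4K}{nq_s(1-q_s)}\le8Kn^{-\kappa}.$$

Put $T=t+s_*$, and let $\mathcal B$ be the event that $(T,1)$ has no such ancestor. By exchangeability,

$$\mathbb P(\mathcal B)=\mathbb E(1-\rho_{s_*})\le\varepsilon+Cn^{-\kappa/2}.$$

Use (S-4) and Jensen's inequality off $\mathcal B$, and use (S-2) with $Y=|x_{T,1}|^{-\theta}$ on $\mathcal B$. This yields $f(T)\ge gt-C(t\,\mathbb P(\mathcal B)+\log n)$. Now apply (S-5). ∎

## S-III. Moment Estimates and Upper Bounds

Write $N_p(x)=(\mathbb E\|x\|_p^p)^{1/p}$ for a random vector, and $N_p(Y)=(\mathbb E|Y|^p)^{1/p}$ for a scalar.

**Lemma 2.** *(a) For $0<p\le1$, $\ \mathbb E_t\|x_{t+1}\|_p^p\le e^{\Lambda(p)}\|x_t\|_p^p$.*

*(b) For $2<p\le3$, $\ \mathbb E_t\|x_{t+1}\|_p^p\le e^{\Lambda(p)}\|x_t\|_p^p+C\|x_t\|_2^p$.*

*(c) For $1<p\le2$ and fixed $s\ge1$,*

$$N_p(x_{t+s})\le\big(4e^{sG(p)}+C_sn^{-1/p}\big)N_p(x_t)+C_sN_p(\bar x_t), \tag{S-6}$$

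$$N_p(\bar x_{t+s}-m^s\bar x_t)\le C_sn^{1/p-1}N_p(x_t). \tag{S-7}$$

*Proof.* Part (a) follows from subadditivity of $r\mapsto r^p$. For (b), use

$$\Big|\sum_kY_k\Big|^p\le\sum_k|Y_k|^p+C\sum_{k\ne l}|Y_k|^{p-1}|Y_l|,$$

together with independence and $p-1\le2$.

For (S-6), condition on $x_t$ and expand $x_{t+s,1}$ over a $K$-ary tree of depth $s$. Let $\mathcal C$ be the event that two non-leaf vertices on the same level carry the same site. Then $\mathbb P(\mathcal C)\le C_s/n$.

Given the non-leaf sites, each of the $K^s$ terms is a product of $s$ independent weights and a uniform entry of $x_t$. So the contribution of $\mathcal C$ to the $L^p$ norm is at most $C_sn^{-1/p}\|x_t\|_p$.

Off $\mathcal C$, the expansion can be coupled to equal

$$\sum_vw_vX_v=\sum_vw_v(X_v-\bar x_t)+\bar x_t\sum_vw_v .$$

Here the $w_v$ are path products in a tree with independent edge weights, and the $X_v$ are independent uniform entries of $x_t$. We have $\mathbb E\sum_v|w_v|^p=e^{s\Lambda(p)}$. By (S-1), applied given the weights, the first sum has $L^p$ norm at most $4e^{sG(p)}\|x_t\|_p$. The second term has norm at most $C_s|\bar x_t|$. Minkowski's inequality removes the conditioning.

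Finally, $\bar x_{t+1}-m\bar x_t$ is conditionally an average of $n$ independent centered variables. By (S-1),

$$\big(\mathbb E_t|\bar x_{t+1}-m\bar x_t|^p\big)^{1/p}\le Cn^{1/p-1}\|x_t\|_p. \tag{S-8}$$

Summing over $s$ steps and using $N_p(x_{t+1})\le CN_p(x_t)$ gives (S-7). ∎

If $N_p(x_t)=O(e^{gt})$ as $t\to\infty$ at fixed $n$, then Markov's inequality and Lemma 1(a) give $\gamma_n\le g$. Thus Lemma 2(a) yields

$$\gamma_n\le G(\beta)\qquad\text{if }\beta\le1. \tag{S-9}$$

For $\beta>1$, take $p=b$. Inequalities (S-6) and (S-7) bound the growth of $(N_p(x_t),N_p(\bar x_t))$ over $s$ steps by a nonnegative $2\times2$ matrix. One of its off-diagonal entries is $O(n^{1/p-1})$, so its spectral radius is at most $\max(4e^{sG(b)},|m|^s)+C_sn^{-c}$. Hence

$$\gamma_n\le\max\Big\{G(b)+\frac{\log4}{s},\ \log|m|\Big\}+C_sn^{-c}. \tag{S-10}$$

The same argument, applied to (2) and to $\mathbb E_t|\bar x_{t+1}|^2\le|m|^2|\bar x_t|^2+\sigma^2\|x_t\|_2^2/n$, gives

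$$\gamma_n\le\log\max(\sigma,|m|)+Cn^{-1/2}. \tag{S-11}$$

## S-IV. Dynamics in Phases I and III

**Lemma 3.** *In phase I, $\gamma_n\ge\log|m|-Cn^{-c}$.*

*Proof.* Let $p=b$ and $c_1=1-1/p$, and fix $s$ with $4e^{sG(p)}\le|m|^s/3$. Put

$$z_k=x_{ks}/m^{ks},\qquad U_k=N_p(z_k),\qquad D_k=N_p(\bar z_k-1).$$

Then $U_0=1$ and $D_0=0$, and Lemma 2(c) gives

$$U_{k+1}\le\tfrac12U_k+C(1+D_k),\qquad D_{k+1}\le D_k+Cn^{-c_1}U_k .$$

By induction, $U_k=O(1)$ and $D_k=O(kn^{-c_1})$ for $k\le n^{c_1/2}$.

Take $k=\lfloor n^{c_1/2}\rfloor$. With probability $1-O(n^{-c})$, we have $|\bar z_k|\ge\frac12$ and $\|z_k\|_p\le\frac14n^{c_1/2}$. Let $\rho$ be the fraction of entries of $z_k$ with modulus at least $\frac14$. Hölder's inequality gives $\frac12\le\frac14+\rho^{c_1}\|z_k\|_p$, so $\rho\ge n^{-1/2}$. Apply Lemma 1(b) with $t=ks$ and $\kappa=\frac12$. ∎

**Lemma 4.** *If $\beta>2$, then $\gamma_n\ge\log\sigma-Cn^{-c}$.*

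*Proof.* Fix $p\in(2,3]$ with $p<\beta$, so that $e^{\Lambda(p)}<\sigma^p$. Put $c_2=p/2-1$ and $T=\lfloor n^{c_2/4}\rfloor$. Define the incoherence ratio $R_t=\|x_t\|_p^p/\|x_t\|_2^p$. Let $\mathcal G_t$ be the event that

$$\|x_{s+1}\|_2^2\ge(1-1/T)\,\sigma^2\|x_s\|_2^2\qquad\text{for all }s<t .$$

By Lemma 2(b),

$$\mathbb E[R_{t+1};\mathcal G_{t+1}]\le(1-c)\,\mathbb E[R_t;\mathcal G_t]+C,$$

so $\mathbb E[R_t;\mathcal G_t]$ is bounded uniformly in $t$.

Given $x_t$, the quantity $\|x_{t+1}\|_2^2$ is an average of $n$ independent variables. By (2), their mean is at least $\sigma^2\|x_t\|_2^2$. Their moment of order $p/2$ is at most $C\|x_t\|_p^p$. Inequality (S-1) with exponent $p/2$ therefore gives

$$\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le CT^{p/2}n^{-c_2}\,\mathbb E[R_t;\mathcal G_t].$$

Summing over $t<T$ shows that $\mathbb P(\mathcal G_T^c)=O(n^{-3c_2/8})$.

On $\mathcal G_T$ we have $\|x_T\|_2\ge\sigma^T/2$. Let $\rho$ be the fraction of entries with $|x_{T,i}|^2\ge\frac12\|x_T\|_2^2$. Hölder's inequality gives $\frac12\le\rho^{1-2/p}R_T^{2/p}$. By Markov's inequality for $R_T$, both $\mathcal G_T$ and $\rho\ge n^{-1/2}$ hold with probability $1-O(n^{-c})$. Apply Lemma 1(b). ∎

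## S-V. The Frozen Phase: Lower Bound

Assume $\beta<\infty$, and put $V=\Lambda''(\beta)>0$ and $\xi=\log|a|-G(\beta)$. Define a random variable $\zeta$ by

$$\mathbb Ef(\zeta)=K\,\mathbb E\big[e^{\beta\xi}f(\xi)\big].$$

By the definition of $\beta$, this is a probability law with mean $0$ and variance $V$. All its moments are finite, and $\mathbb Ee^{-\beta\zeta}=K$. Set

$$\mathcal P^\pm_dh(y)=e^{\beta d}\,\mathbb E\,h\big(y\pm(\zeta+d)\big).$$

Call a function *regular* if it and its first three derivatives are bounded. Suppose $h(y)=H(y/w)$ with $H$ fixed and regular, $w\ge1$ and $|d|\le1$. Taylor's formula gives, uniformly in $y$,

$$\mathcal P_d^\pm h=(1+\beta d)h+\tfrac V2h''+O\big(w^{-3}+|d|/w+d^2\big). \tag{S-12}$$

### A. The Test Function

Fix $\varepsilon\in(0,\frac14)$, let $\phi=\arcsin\varepsilon$, and define

$$\ell=\frac{(1-2\varepsilon)\log n}{\beta},\quad \omega=\frac{\pi+2\phi}{\ell},\quad \delta=\frac{V\omega^2}{2\beta},\quad v=G(\beta)-\delta,\quad \eta=\ell^{-3}.$$

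Choose a regular $H$ that equals $\varepsilon+\sin((\pi+2\phi)y-\phi)$ on $[0,1]$ and is nonpositive elsewhere. Put $h(y)=H(y/\ell)$. On $[0,\ell]$ we have $\beta\delta h+\frac V2h''=\varepsilon V\omega^2/2$. Hence (S-12) gives $\mathcal P^+_{\delta-\eta}h\ge h+c\ell^{-2}$ on that interval.

Define

$$F_1(r)=\max\Big\{0,\ \sup_{y\le\log r}e^{\beta y}h(y)\Big\},\qquad F(r)=F_1(r)+\ell^{-5}\min(r,\ell)^2 .$$

Both functions are continuous and nondecreasing. Moreover, $F_1=0$ on $[0,1]$ and $F\le3n^{1-2\varepsilon}$.

For $r\ge1$, the supremum is attained at some $y\in[0,\ell]$, and $F_1(r)+1\le3e^{\beta y}$. Consequently,

$$K\,\mathbb EF_1\big(r|a|e^{-v-\eta}\big)\ge e^{\beta y}\,\mathcal P^+_{\delta-\eta}h(y)\ge F_1(r)+c\ell^{-2}\big(F_1(r)+1\big). \tag{S-13}$$

**Lemma 5.** *Let $X$ be any complex random variable with $\mathbb EF(|X|)=n^{-\varepsilon}$. Let $Z=e^{-v}\sum_{k=1}^Ka_kX_k$, where the $a_k$ and $X_k$ are independent copies of $a$ and $X$. Then*

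$$\mathbb EF(|Z|)\ge(1+c\ell^{-2})\,n^{-\varepsilon}.$$

*Proof.* Put $Y_k=e^{-v}a_kX_k$. We have $\mathbb E\min(|Y_1|,1)^2\le C\,\mathbb E\min(|X|,1)^2\le C\ell^5n^{-\varepsilon}$. Therefore

$$\mathbb P\big(|Y_1|>\eta/(2K)\big)\le n^{-\varepsilon/2}. \tag{S-14}$$

If $|Y_k|\ge1$ and every other term has modulus at most $\eta/(2K)$, then $|Z|\ge e^{-\eta}|Y_k|$. These $K$ events are disjoint. By (S-13) and (S-14),

$$\mathbb EF_1(|Z|)\ge(1+c\ell^{-2})\,\mathbb EF_1(|X|)+c\ell^{-2}\,\mathbb P(|X|\ge1). \tag{S-15}$$

Next let $\mathcal A=\{|Y_1|\le\ell/K\}$. Restricting to the event that all $K$ terms satisfy this bound gives

$$\mathbb E\min(|Z|,\ell)^2\ge K\,\mathbb E[|Y_1|^2;\mathcal A]\,\mathbb P(\mathcal A)^{K-1}+K(K-1)\,\big|\mathbb E[Y_1;\mathcal A]\big|^2\,\mathbb P(\mathcal A)^{K-2}.$$

The last term is nonnegative. Since $G(2)\ge G(\beta)$, we have $Ke^{-2v}\mathbb E|a|^2\ge e^{2\delta}$. By (A.1), restricting this expectation to $|a|e^{-v}\le\ell/K$ costs $O(\ell^{-3})$. Using (S-14) again,

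$$\mathbb E\min(|Z|,\ell)^2\ge(1+c\ell^{-2})\,\mathbb E\big[|X|^2;|X|<1\big].$$

The expectation on the right is at least $\mathbb E\min(|X|,\ell)^2-\ell^2\,\mathbb P(|X|\ge1)$. Multiply by $\ell^{-5}$ and add (S-15). The negative term is at most $2\ell^{-3}\mathbb P(|X|\ge1)$ in size, so the last term of (S-15) absorbs it. ∎

### B. Propagation

Let $z_t=e^{-vt}x_t$ and $\Phi(z)=\frac1n\sum_iF(|z_i|)$. Initially, $\Phi(z_0)=\ell^{-5}\ge n^{-\varepsilon}$.

If $\Phi(z_t)\ge n^{-\varepsilon}$, choose $\lambda\in(0,1]$ with $\Phi(\lambda z_t)=n^{-\varepsilon}$. Given $z_t$, the quantity $\Phi(\lambda z_{t+1})$ is an average of $n$ independent variables in $[0,3n^{1-2\varepsilon}]$. By Lemma 5, their mean $\mu$ is at least $(1+c\ell^{-2})n^{-\varepsilon}$. Monotonicity of $F$ and Chebyshev's inequality give

$$\mathbb P\big(\Phi(z_{t+1})<n^{-\varepsilon}\,\big|\,z_t\big)\le\frac{3n^{-2\varepsilon}\mu}{(\mu-n^{-\varepsilon})^2}\le C\ell^4n^{-\varepsilon}.$$

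Thus, at $L=\lceil\ell^4\rceil$, we have $\Phi(z_L)\ge n^{-\varepsilon}$ with probability $1-O(\ell^8n^{-\varepsilon})$. Entries of modulus below $1/n$ contribute at most $n^{-2}$ to $\Phi$. So on this event at least $n^\varepsilon/6$ entries of $z_L$ have modulus at least $1/n$.

Lemma 1(b) with $\kappa=\varepsilon/2$ now gives $\gamma_n\ge v-O(\ell^{-3})$. Since $\varepsilon$ is arbitrary,

$$\gamma_n\ge G(\beta)-\frac{\pi^2\beta V+o(1)}{2\log^2n}\qquad\text{whenever }\beta<\infty. \tag{S-16}$$

## S-VI. The Frozen Phase: Upper Bound

Assume phase II. Fix $\varepsilon\in(0,\frac14)$ and redefine

$$\ell=\frac{(1+\varepsilon)\log n}{\beta},\quad\omega=\frac{(1-\varepsilon)\pi}{\ell},\quad\delta=\frac{(1-\varepsilon)V\omega^2}{2\beta},\quad v=G(\beta)-\delta .$$

Let $\eta=\ell^{-3}$, $L=\lceil\ell^4\rceil$ and $z_t=e^{-vt}x_t/n$. Let $\mathcal E_t$ be the event that

$$\max_i|z_{s,i}|\le e^\ell\quad\text{and}\quad\|z_s\|_\beta^\beta\le\ell^8\qquad\text{for all }s\le t .$$

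Both $\mathcal E_{-1}$ and $\mathcal E_0$ are certain. Define

$$u_t(y)=e^{\beta y}\,\mathbb P\big(\mathcal E_{t-1},\,|z_{t,1}|>e^y\big)\,1_{\{y\le\ell\}} .$$

With $y_0=(32/\beta)\log\ell$, put

$$B=\max_{t\le L}\,\sup_yu_t(y),\qquad B_0=\max_{t\le L}\,\sup_{y\le y_0}u_t(y).$$

These numbers are finite. For all $y$ and all $t\le L$,

$$\mathbb P\big(\mathcal E_t,\,|z_{t,1}|>e^y\big)\le e^{-\beta y}u_t(y)\le Be^{-\beta y}. \tag{S-17}$$

We show that $B=O(1)$ by bounding each of $B$ and $B_0$ in terms of the other.

### A. The Bulk Controls the Tail

Given $z_t$, write $z_{t+1,1}=\sum_kY_k$ as a sum of $K$ independent terms. If its modulus exceeds $e^y$, then either one $|Y_k|$ exceeds $e^{y-\eta}$, or two of them exceed $\eta e^y/(2K)$. On $\mathcal E_t$, Markov's inequality bounds the conditional probability of the second case by $C(\ell^8\eta^{-\beta}e^{-\beta y})^2$. Using exchangeability, (S-17) and $\beta<2$, we get

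$$u_{t+1}(y)\le\mathcal P^-_{\delta+\eta}u_t(y)+C\ell^{28}e^{-\beta y}. \tag{S-18}$$

For $y\ge y_0$, the last term is $O(\ell^{-4})$.

Choose a regular $H\ge c_3>0$ that equals $\cos((1-\varepsilon)\pi(y-\frac12))$ on $[0,1]$, and put $h(y)=H(y/\ell)$. By (S-12), on $[0,\ell]$,

$$\mathcal P^-_{\delta+\eta}h=h-\tfrac12\varepsilon V\omega^2h+O(\ell^{-3})\le h-c\ell^{-2}.$$

It follows that $u_t\le(1+B_0)h/c_3$ for all $t\le L$. Indeed, this is immediate when $t=0$, when $y\le y_0$, and when $y>\ell$. On $(y_0,\ell]$ it follows by induction from (S-18). Therefore

$$B\le C(1+B_0). \tag{S-19}$$

### B. The Tail Has Little Effect on the Bulk

For $\lambda\in\mathbb C$, define

$$\chi_t(\lambda)=\frac1n\sum_je^{\mathrm i\operatorname{Re}(\lambda z_{t,j})},\qquad w_t(y)=e^{\beta y}\sup_{|\lambda|=e^{-y}}\mathbb E\big[|1-\chi_t(\lambda)|;\mathcal E_t\big].$$

Given $z_t$, the characteristic function of $z_{t+1,1}$ is $\varphi_t(\lambda)=\big(\mathbb E_a\chi_t(\lambda e^{-v}a)\big)^K$, where $\mathbb E_a$ averages over $a$ alone. Since $|1-\chi^K|\le K|1-\chi|$ on the unit disc,

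$$e^{\beta y}\,\mathbb E\big[|1-\varphi_t(\lambda)|;\mathcal E_t\big]\le\mathcal P^-_\delta w_t(y)\qquad\text{for }|\lambda|=e^{-y}.$$

We use this in two ways. First, $\mathbb E_t|\chi_{t+1}(\lambda)-\varphi_t(\lambda)|\le n^{-1/2}$. Second, the average of $1-\cos\operatorname{Re}(\lambda z)$ over the circle $|\lambda|=e^{-y}$ is $1-J_0(|z|e^{-y})$, where $J_0$ is the Bessel function. This average is bounded away from zero when $|z|>e^y$. Consequently,

$$w_{t+1}(y)\le\mathcal P^-_\delta w_t(y)+n^{-1/2}e^{\beta y},\qquad u_{t+1}(y)\le C\,\mathcal P^-_\delta w_t(y). \tag{S-20}$$

We next claim that, with $B_1=C(1+B)\ge2$,

$$w_t(y)\le B_1+n^{-c}e^{\beta y}\qquad\text{for all }y\text{ and all }t\le L. \tag{S-21}$$

For $y\le0$ we simply have $w_t(y)\le2$. For $y>0$ there are two cases.

If $\beta<1$, use $|1-e^{\mathrm ir}|\le\min(2,|r|)$. Integrating (S-17) gives $w_t\le CB$.

If $1<\beta<2$, use $|e^{\mathrm ir}-1-\mathrm ir|\le2\min(r^2,|r|)$. Integrating (S-17) gives

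$$w_t(y)\le CB+e^{(\beta-1)y}\,\mathbb E\big[|\bar z_t|;\mathcal E_t\big].$$

In this case $|m|e^{-v}\le1-c$, by the definition of phase II. So (S-8) implies

$$\mathbb E\big[|\bar z_{t+1}|;\mathcal E_{t+1}\big]\le(1-c)\,\mathbb E\big[|\bar z_t|;\mathcal E_t\big]+C\ell^8n^{1/\beta-1}.$$

Since $\bar z_0=1/n$, these expectations are at most $n^{-c}$. This proves (S-21).

Put $\tilde w_t=\min(w_t,B_1)$. The operator $\mathcal P^-_\delta$ maps $e^{\beta y}$ to $Ke^{\beta y}$, and $e^{\beta\sqrt\ell}=n^{o(1)}$. Hence (S-20) and (S-21) give, for $0\le y\le\sqrt\ell$ and $t<L$,

$$\max\big\{\tilde w_{t+1}(y),\ C^{-1}u_{t+1}(y)\big\}\le\mathcal P^-_\delta\tilde w_t(y)+\ell^{-2}. \tag{S-22}$$

Fix $\alpha\in(0,1)$. Choose a regular $H_1\ge0$ that equals $\alpha+2y-y^2$ on $[0,1]$ and is at least $1$ on $[1,\infty)$. Let

$$W(y)=2+B_1H_1(y/\sqrt\ell).$$

By (S-12), on $[0,\sqrt\ell]$,

$$\mathcal P^-_\delta W\le W-B_1\big(V\ell^{-1}-O(\ell^{-3/2})\big)\le W-\ell^{-2}.$$

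Outside this interval, $\tilde w_t\le W$ holds automatically. Inside it, $\tilde w_0(y)\le e^{\beta y}/n\le2$. Induction with (S-22) gives $\tilde w_t\le W$ for all $t\le L$, and then $u_{t+1}\le CW$ on $[0,\sqrt\ell]$.

Now $W\le2+2\alpha B_1$ on $[0,y_0]$ for large $n$. Also $u_t(y)\le1$ if $y\le0$ or $t=0$. Thus

$$B_0\le C(1+\alpha B),$$

where $C$ does not depend on $\alpha$. Taking $\alpha$ small and combining with (S-19) proves that $B=O(1)$.

### C. Conclusion of the Upper Bound

For $t\le L$, integrating the tail gives

$$\mathbb E\big[\min(|z_{t,1}|,e^\ell)^\beta;\mathcal E_{t-1}\big]\le1+\beta\ell B .$$

A union bound and Markov's inequality then yield

$$\mathbb P(\mathcal E_{t-1}\setminus\mathcal E_t)\le nBe^{-\beta\ell}+\ell^{-8}(1+\beta\ell B)=O(\ell^{-7}).$$

Hence $\mathbb P(\mathcal E_L^c)=O(\ell^{-3})$. Lemma 1(a), with $t=L$ and $g=v+(\ell+\log n)/L$, gives $\gamma_n\le v+O(\ell^{-3})$. Since $\varepsilon$ is arbitrary,

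$$\gamma_n\le G(\beta)-\frac{\pi^2\beta V-o(1)}{2\log^2n}. \tag{S-23}$$

## S-VII. Proofs of Theorems 1–3

*Proof of Theorem 1.* The upper bound follows from (S-9) if $\beta\le1$. If $\beta>1$, it follows from (S-10) by letting $n\to\infty$ and then $s\to\infty$.

For the lower bound, (S-16) and Lemma 4 give $\liminf_n\gamma_n\ge G(b)$ when $\beta\le2$ and $\beta>2$, respectively. The only case with $\gamma_\infty>G(b)$ is phase I, which Lemma 3 covers. ∎

*Proof of Theorem 2.* In phase I, combine Lemma 3 with (S-10) for a fixed $s$ such that $G(b)+s^{-1}\log4<\log|m|$. In phase III, combine Lemma 4 with (S-11). ∎

*Proof of Theorem 3.* Combine (S-16) and (S-23). ∎
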